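# Exact $k$-Way Normalized Cuts of Planar Graphs in Quasi-Polynomial Time, for Fixed $k$ and Polynomial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

*Normalized tree partitioning replaces an image graph by a spanning tree and then cuts the tree. It is exact only for two parts, and only with respect to the tree. We show that a different use of fitted trees gives the exact $k$-way optimum of the graph itself. For a connected planar graph with $n$ nodes and positive integer edge and node weights of total $W$, we compute a minimum $k$-way normalized cut deterministically in time $n^{O(k^3\log W)}$. This is $n^{O(\log n)}$ for fixed $k$ and polynomially bounded weights. The same bound holds for the ratio cut and the $k$-way Cheeger constant. To our knowledge, the best earlier exact bound for $k\ge3$ was exponential in $\sqrt n$. The method learns edge lengths, without knowing the optimum, so that selected branches of a shortest-path tree cross the optimal segmentation only $O(k^3\log W)$ times. On 4-neighbor pixel grids whose edge weights, and likewise node weights, lie within a constant factor of each other, the time is polynomial in $n$ and $W$ for fixed $k$.*

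## 1. Introduction

The normalized cut [17, 21] is a standard criterion for grouping. It asks for $k$ segments that minimize the sum, over the segments, of boundary weight divided by volume. Minimizing it is NP-hard, so practical methods solve a substitute problem. Spectral methods relax the labels to real numbers. Wang, Jia, Hua, Zhang and Quan [20] instead fit a spanning tree, bipartition the tree exactly, and obtain $k$ parts by a greedy recursion. Their aim is the global optimum of the criterion, but the choice of tree and the recursion can both lose it.

The adjacency graphs of connected superpixels, and of pixels with four neighbors, are planar. Their weights need only a few bits. We ask whether the optimum itself can be computed on such graphs.

Earlier exact algorithms are of two kinds. The first kind restricts the graph to a tree. Mohar [13] treats two parts, and Daneshgar and Javadi [5] and Alimi et al. [2] treat several $k$-way criteria. The second kind allows planar graphs but only two parts. Park and Phillips [15] gave a pseudo-polynomial algorithm in 1993, and Abboud, Cohen-Addad and Klein [1] improved it to $\tilde O(n^{3/2}W)$ time. Both use the fact that some optimal bipartition is a single cycle of the dual graph. No such description is available for more parts. With general node weights, an optimal 4-way partition can cut every edge of an arbitrarily large planar graph (Sec. 5.1).

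Some restrictions are necessary. With general node weights, and for every fixed $k\ge2$, the criteria studied here are NP-hard on graphs of treewidth two when weights are written in binary. They are also NP-hard on unweighted general graphs [5]. To our knowledge, the planar case with polynomial weights was open for all $k\ge3$.

### 1.1. Our approach

The method of [20] can find the optimum only if the optimum cuts just $k-1$ edges of the fitted tree. Such a tree need not exist. We ask for much less: a few branches of the tree should each be cut only logarithmically often. The algorithm has two steps.

1. Fit a polynomial list of trees by repeatedly adjusting edge lengths. For one of these trees, the selected branches have few label changes (Sec. 2).
2. Use the branches as planar separators, enumerate their labelings, and combine the pieces by dynamic programming (Sec. 3).

The results are as follows. Throughout, weights are positive integers of total $W$, and segments need not be connected.

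1. On every connected graph, the fitting step takes time polynomial in $W$ and achieves $O(k^3\log W)$ label changes (Theorem 1).
2. On connected planar graphs, the $k$-way normalized cut, ratio cut and Cheeger constant can be computed exactly in time $n^{O(k^3\log W)}$ (Theorem 2). For fixed $k$ and polynomial weights, these problems are therefore not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.
3. On 4-neighbor grids with edge-weight ratio and node-weight ratio at most $\Lambda$, the time is $n^{O(k^3\Lambda^2)}W^{O(k)}$ (Theorem 3).

Sec. 4 bounds the running time and discusses related methods. Sec. 5 gives an example and treats pixel grids, and Sec. 6 concludes.

## 2. Adaptive tree fitting

Let $G=(V,E)$ be a connected simple graph with $n\ge k\ge2$ nodes. Each edge has a positive integer weight $a(e)$, and each node has a positive integer mass $\mu(v)$. Put $W=a(E)+\mu(V)$. For $X\subseteq V$, let $\delta(X)$ be the set of edges leaving $X$, and write

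$$cut(X)=a(\delta(X)),\qquad \phi(X)=cut(X)/\mu(X)\quad(X\neq\emptyset).$$

A *partition* is a labeling $x:V\to\{1,\dots,k\}$ whose classes $S_1,\dots,S_k$ are nonempty. A *subpartition* may also use a background label $0$. We treat four problems: minimize

$$\sum_{i=1}^k\phi(S_i)\qquad\text{or}\qquad\max_{1\le i\le k}\phi(S_i), \tag{1}$$

over partitions or over subpartitions. The sum over partitions is the normalized cut when $\mu$ is the weighted degree, and the ratio cut when $\mu\equiv1$. The minimum of the maximum over subpartitions is the $k$-way Cheeger constant [9].

### 2.1. Background

Fix one of the four problems. For a feasible labeling $x$, put $\Phi=\max_i\phi(S_i)$. Call $x$ *stable* if it has two properties.

- **(S1)** No feasible labeling satisfies $\phi(S_i')\le\phi(S_i)$ for all $i\ge1$ with one inequality strict.
- **(S2)** Every feasible labeling satisfies $\sum_{i\ge1}\phi(S'_i)\ge\Phi$.

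Every minimizer of the sum is stable. Among the minimizers of the maximum, one with least sum is stable. So each problem has a stable optimum.

A *boundary edge* of $x$ is an edge whose ends have different labels. Let $\chi\in\{0,1\}^E$ be the indicator of the boundary edges. For $p\in[0,1]^E$, define

$$in_p(X)=\sum_{e\text{ with both ends in }X}a(e)\,p(e).$$

The first lemma limits how much boundary a stable labeling can place inside any set.

**Lemma 1.** *If $x$ is stable, then every $X\subseteq V$ satisfies $in_\chi(X)\le k\,(cut(X)+\Phi\mu(X))$.*

*Proof.* Put $X_i=S_i\cap X$ and $D=cut(X)+\Phi\mu(X)$. Let $b_i$ be the weight between $X_i$ and $X\setminus X_i$, and let $o_i$ be the weight between $X_i$ and $V\setminus X$. Call a label $i\ge1$ *heavy* if $b_i>o_i+\Phi\mu(X_i)$, and *light* otherwise. Then

$$\sum_{i\text{ light}}b_i\le D. \tag{2}$$

For a heavy label,

$$0\le cut(S_i\setminus X)\le cut(S_i)-b_i+o_i<cut(S_i)-\Phi\mu(X_i)\le\phi(S_i)\,\mu(S_i\setminus X).$$

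Hence $S_i\setminus X$ is nonempty and has a strictly smaller ratio than $S_i$.

For subpartitions, moving $X_i$ to the background would contradict (S1). So all labels are light, and $in_\chi(X)\le\sum_{i\ge1}b_i\le D$.

For partitions, suppose that $b_j>2D$ for some $j$. Then $j$ is heavy. Give label $j$ to every $X_i$ with $i$ heavy, and let $S_j'\supseteq S_j$ be the new class of $j$. The light classes do not change, and the other heavy classes improve. The edges of $\delta(S_j')$ fall into three groups.

- Those with both ends outside $X$ weigh at most $cut(S_j)-b_j$.
- Those with exactly one end in $X$ weigh at most $cut(X)\le D$.
- Those with both ends in $X$ touch a light class, so they weigh at most $D$ by Eqn. (2).

Thus $cut(S_j')<cut(S_j)$ and $\phi(S'_j)<\phi(S_j)$, which contradicts (S1). It follows that $in_\chi(X)=\frac12\sum_i b_i\le kD$. □

The unknown $\Phi$ can be eliminated by comparing $k$ sets. Put $C=2k^2$.

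**Lemma 2.** *Let $x$ be stable. Among $k$ disjoint nonempty sets, let $X$ be one with the largest ratio. Then $\Phi\le2(k-1)\phi(X)$ and*

$$in_\chi(X)\le C\cdot cut(X). \tag{3}$$

*Proof.* Name the sets $Y_1,\dots,Y_k$ so that $Y_k$ has the largest mass. As in [5], complete them to a partition by adding all remaining nodes to one set, here $Y_k$. The enlarged set has cut at most $\sum_{i<k}cut(Y_i)$, so its ratio is at most $\sum_{i<k}\phi(Y_i)$. Now (S2) gives $\Phi\le2(k-1)\phi(X)$. Lemma 1 then gives $in_\chi(X)\le k(2k-1)\,cut(X)$. □

Eqn. (3) is linear in $\chi$, and it can be written down without knowing $x$.

### 2.2. Tree fitting for an unknown optimum

We keep an estimate $p\in[0,1]^E$ of $\chi$ and use it as a vector of edge lengths. Let $B(s,\rho)$ be the set of nodes at $p$-distance at most $\rho$ from $s$. Define the integers

$$r=1+(C+2)(\lfloor\log_2W\rfloor+1),\qquad \Delta=k(2r+1)=O(k^3\log W).$$

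**Lemma 3.** *If the $p$-diameter of $G$ exceeds $\Delta$, one can find in polynomial time $k$ disjoint nonempty sets, each satisfying $in_p(X)\ge C\cdot cut(X)+1$.*

The proof is a region-growing argument in the manner of Leighton and Rao [10], and it is given in the Appendix. By Lemmas 2 and 3, an estimate with large diameter is provably wrong in a known direction. An estimate with small diameter has a shallow shortest-path tree.

Let $U$ be a nonempty proper subset of $V$. A *tree for $U$* assigns a parent edge to each node of $U$, so that following parent edges always leads out of $U$. Equivalently, it is a spanning tree of $G$ with $V\setminus U$ merged into a root. A *branch* is the tree path from a node of $U$ to the first node outside $U$. A *selection rule* is a polynomial-time procedure that picks at most six branches from any tree for $U$. Sec. 3.1 supplies the rule that we need.

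**Algorithm 1** Adaptive tree fitting, given $U$ and a selection rule

Start with $p=0$ and repeat the following $W^3+1$ times.

1. If the $p$-diameter of $G$ exceeds $\Delta$, find the sets of Lemma 3 and let $X$ be one with the largest ratio $\phi$. Put $g(e)=-a(e)$ for the edges inside $X$, and $g(e)=0$ for the others.
2. Otherwise, compute a tree for $U$ made of $p$-shortest paths to $V\setminus U$. Output the branches that the rule picks, and let $g$ be the indicator of the union of their edges.
3. Replace $p$ by $p+g/W^2$, and clip each coordinate to $[0,1]$.

**Theorem 1.** *Algorithm 1 runs in time $W^{O(1)}$. For every stable labeling, at least one of its outputs contains at most $6\Delta$ boundary edges.*

*Proof.* All lengths are multiples of $W^{-2}$ in $[0,1]$, and $n,|E|\le W$. This gives the running time.

Suppose that every output contains at least $6\Delta+1$ boundary edges. We claim that every round satisfies

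$$\langle g,\chi-p\rangle\ge1. \tag{4}$$

In step 1, the left side is $in_p(X)-in_\chi(X)$, which is at least $1$ by Lemmas 2 and 3. In step 2, each branch has $p$-length at most $\Delta$. So $\langle g,p\rangle\le6\Delta$, while $\langle g,\chi\rangle\ge6\Delta+1$.

We finish with the perceptron argument [14]. In both cases $\|g\|_2\le W$, and clipping cannot increase the distance to $\chi$. By Eqn. (4), the new vector $p'$ satisfies

$$\|\chi-p'\|_2^2\le\|\chi-p\|_2^2-\frac{2}{W^2}+\frac{\|g\|_2^2}{W^4}\le\|\chi-p\|_2^2-\frac1{W^2}.$$

The squared distance starts at no more than $|E|\le W$. It would be negative after $W^3+1$ rounds, which is impossible. □

## 3. Normalized partitioning along fitted trees

From now on, $G$ is planar and has a fixed embedding. We use the following form of the Lipton–Tarjan separator lemma [12], stated by Thorup [18].

**Separator lemma.** *Given a connected planar graph with nonnegative node weights and a rooted spanning tree, one can find in linear time three tree paths starting at the root such that, after their nodes are deleted, every component has at most half of the total weight.*

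### 3.1. Splitting one cell

A *cell* is a nonempty proper set $U\subset V$ such that $U$ and $V\setminus U$ both induce connected subgraphs. Contracting $V\setminus U$ to a node $o$ and deleting loops gives a plane multigraph $G_U$. Each cell inherits this embedding, by contraction, from the cell in which it was created. The edges at $o$ are those of $\delta(U)$, and they appear in a cyclic order.

A *word* on $U$ assigns a label to each edge of $\delta(U)$. The word of a labeling $x$ records the label at the outer end of each edge. A word is *simple* if its cyclic order can be divided into at most

$$q=48(\Delta+1)$$

intervals of constant label. We need a split that halves the cell and keeps the words simple.

Fix a division of the cyclic order into twelve arcs, some of which may be empty. Build a planar graph $H$ from $G_U$ by replacing $o$ with a star. The star has center $o$ and leaves $t_1,\dots,t_{12}$, and the edges of arc $j$ are attached to $t_j$. Any tree for $U$, together with the star, is a spanning tree of $H$ rooted at $o$.

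The selection rule for this division applies the separator lemma twice. The first application puts unit weight on the nodes of $U$ only. The second puts unit weight on $t_1,\dots,t_{12}$ only. Removing the star edges from the six paths leaves at most six branches.

Let $F$ be the set of nodes of $U$ on these branches. The components of $G[U\setminus F]$ are the *children* of the split.

**Lemma 4.** *Every child $U'$ is a cell with $|U'|\le|U|/2$. Suppose further that the word of $x$ has at most $q/12$ constant intervals on each arc, and that the branches contain at most $6\Delta$ boundary edges of $x$. Then the word of $x$ on every child is simple.*

*Proof.* The branches join $F$ to $V\setminus U$. Since $U$ is connected, the first application of the separator lemma forces $F\neq\emptyset$, and every child has a neighbor in $F$. So $V\setminus U'$ is connected and $U'$ is a cell. The first application also gives $|U'|\le|U|/2$.

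Next consider the three paths of the second application. Each contains at most one node $t_j$. Any other $t_j$ adjacent to $U'$ lies in the same component as $U'$ once these paths are deleted, and that component contains at most six of the $t_j$. Thus $U'$ is incident with edges of at most nine arcs.

The nodes of $F$ and their parent edges form at most six trees, each hanging from $o$ by one edge of $\delta(U)$. Contract these trees into $o$ in $G_U$. Give every half-edge now at $o$ the label of the node of $G$ at which it started.

In the cyclic order at $o$, each hanging edge has been replaced by a block. This block lists the half-edges met on a walk around the corresponding tree. The walk traverses each tree edge twice, so a tree with $b$ boundary edges gives a block with at most $1+2b$ constant intervals. All the blocks together have at most $6+12\Delta$ intervals.

Now keep only the half-edges that lead to $U'$. They spell the word of $x$ on $U'$, because contracting the other children and deleting loops does not change their cyclic order. The half-edges kept from the old word come from at most nine arcs, and hence from at most $9q/12$ intervals. The blocks subdivide those intervals at no more than six places. The number of intervals is therefore at most

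$$\frac{9q}{12}+6+(6+12\Delta)=q.\qquad\square$$

### 3.2. $K$-way partitioning

Let $\beta$ be a word on $U$, and let $y$ be a labeling of $U$. Together they label both ends of every edge that touches $U$. Their *signature* is the vector

$$(c_1,\dots,c_k,m_1,\dots,m_k)\in\{0,\dots,W\}^{2k}.$$

Here $m_i$ is the mass of label $i$ in $U$, and $c_i$ is the weight of the edges that touch $U$ and have exactly one end labeled $i$. The label $0$ is allowed only in the subpartition problems.

Signatures add over a split, because no edge touches two children. The signature on $U$ is the sum of the signatures on the children and one local term. This term counts the masses in $F$ and the edges that touch $U$ but no child. It depends only on $\beta$ and the labels of $F$, and so do the words on the children.

Call a labeling of $F$ *sparse* if at most $6\Delta$ of the branch edges inside $F$ have ends with different labels.

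**Algorithm 2** Exact $k$-way partitioning

1. Pick a node $z$. Treat $V$ as a root, with the empty word and the single split $F=\{z\}$. Its children, the components of $G-z$, are cells.
2. For each cell $U$ and each division of $\delta(U)$ into twelve arcs, run Algorithm 1 with the rule of Sec. 3.1. Record every output as a split of $U$, and repeat this step on its children.
3. Working upward, compute a set of signatures $T(U,\beta)$ for every simple word $\beta$. For each split $F$ and each sparse labeling of $F$, check that all induced words $\beta'$ on the children are simple. If they are, insert every sum of the local term and one member of each $T(U',\beta')$. Keep one witness labeling per signature.
4. At the root, discard the signatures in which some $m_i=0$. Return a witness that minimizes $\sum_i c_i/m_i$ or $\max_i c_i/m_i$, as required.

**Theorem 2.** *Let $G$ be a connected planar graph with positive integer edge weights and masses of total $W$, and let $2\le k\le n$. For each of the four problems in Eqn. (1), Algorithm 2 returns an exact optimum. It is deterministic and runs in time $n^{O(k^3\log W)}$, with an absolute constant in the exponent.*

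*Proof.* Every stored signature belongs to an actual labeling. So the output is feasible and has the reported value.

Let $x$ be a stable optimum. We prove the following by induction on $|U|$: if $U$ is a generated cell on which the word $\beta$ of $x$ is simple, then $T(U,\beta)$ contains the signature of $x$.

Group the intervals of $\beta$ into twelve arcs with at most $q/12$ intervals each. Step 2 tries this division. By Theorem 1, one of the resulting splits has at most $6\Delta$ boundary edges on its branches. The restriction of $x$ to its set $F$ is therefore sparse. By Lemma 4, its children are smaller cells on which the words of $x$ are simple. Their tables contain the signatures of $x$ by induction, and step 3 inserts the sum. This argument includes the base case, in which there are no children.

On each component of $G-z$, the word of $x$ is constant. Hence the signature of $x$ reaches the root, and the output is optimal. The running time is bounded in Sec. 4.1. □

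## 4. Analysis and comparison

### 4.1. Time complexity

A cell has $W^{O(1)}$ divisions. Each division gives at most $W^3+1$ splits, and each split has at most $n$ children. By Lemma 4, the recursion has depth $O(\log n)$. So step 2 creates

$$W^{O(\log n)}=n^{O(\log W)}$$

cells and splits, counted with multiplicity.

A simple word is specified by at most $q$ positions and labels, so a cell has $n^{O(\Delta)}$ simple words. A sparse labeling is specified by at most $6\Delta$ edges and $6\Delta+6$ labels, so a split has $n^{O(\Delta)}$ sparse labelings.

The sums in step 3 are formed one child at a time, with duplicates removed. Each table has at most $(W+1)^{2k}$ entries, so this costs $W^{O(k)}\le n^{O(k\log W)}$. The product of all these bounds is $n^{O(\Delta)}=n^{O(k^3\log W)}$, which completes the proof of Theorem 2.

For polynomial weights, the time remains quasi-polynomial when $k$ is as large as a fixed power of $\log n$.

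### 4.2. Comparison

| Method | Graph optimized | Parts | Time |
|---|---|---|---|
| Tree bipartitioning [13, 20] | tree | $2$ | $O(n)$ |
| Dual cycles [1, 15] | planar | $2$ | $\tilde O(n^{3/2}W)$ |
| Dynamic programming on node separators [12] | planar | $k$ | $k^{O(\sqrt n)}W^{O(k)}$ |
| Theorem 2 | planar | $k$ | $n^{O(k^3\log W)}$ |
| Theorem 3 | grid with weight ratios at most $\Lambda$ | $k$ | $n^{O(k^3\Lambda^2)}W^{O(k)}$ |

Table 1. Exact algorithms for the normalized cut.

**Vs. spectral clustering.** Higher-order Cheeger inequalities [9, 11] estimate the $k$-way Cheeger constant from eigenvalues, on any graph, with a square-root loss. Theorem 2 computes the constant itself on planar graphs.

**Vs. other tree methods.** Tree cut sparsifiers give approximation algorithms and effective heuristics for $k$-way criteria [2, 7]. Closer in spirit are the tree packings of Karger [8] and Thorup [19], which contain a tree that an unnormalized minimum cut crosses only a few times in total. We bound the crossings on selected branches only. Lemma 1 is related to the familiar fact that the edges of a sparsest cut are well linked, a property of the kind used in Räcke's decompositions [16]. Here it supplies the linear constraints from which the lengths are learned.

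**Vs. approximation schemes.** Dynamic programming over boundaries with few crossings is familiar from Arora's scheme for the Euclidean traveling salesman problem [3]. Approximation algorithms for planar bisection and nonuniform sparsest cut [4, 6] alter the optimum to make it simple enough for a dynamic program. We leave the optimum unchanged and adapt the separators to it, which is why the result is exact.

## 5. Examples

### 5.1. Toy example

The following planar graph shows why crossings must be counted on branches and not on a whole tree. Take a star with center $c$ and leaves $u_1,u_2,u_3$. Its edges have weight $M$, its center has mass $M$, and its leaves have mass $3M$. Add $N$ small nodes of mass $7$, each joined to $u_1$ and to $u_2$ by edges of weight $10$. We minimize the sum over partitions with $k=4$, for fixed $N$ and large $M$.

If the four star nodes have distinct labels, the value tends to $4$ as $M\to\infty$. A class made only of small nodes has ratio $20/7$, so two such classes already cost more than $4$. With one such class, the star is divided into three parts. In the limit this costs at least $7/6$, attained by merging $c$ with a leaf, and $7/6+20/7>4$. So the optimum separates the four star nodes.

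The total value is then $4$, plus one contribution from each small node, plus $O_N(M^{-2})$. A small node contributes $51/(9M)$ if it joins $c$, $53/(9M)$ if it joins $u_1$ or $u_2$, and $113/(9M)$ if it joins $u_3$.

Hence all small nodes join $c$, and **every edge is a boundary edge**. The optimum cuts all $N+3$ edges of every spanning tree, although any two nodes are joined by a path with at most three label changes.

### 5.2. Application to image segmentation

Similarities of the form $\exp(-\lambda d)$, with fixed $\lambda$ and a bounded color distance $d$, lie within a constant factor of each other. On a pixel grid with such weights, rows and columns can replace the fitted branches.

**Theorem 3.** *Let $G$ be a rectangular 4-neighbor grid with positive integer edge weights and masses of total $W$. Suppose that $a_{\max}\le\Lambda a_{\min}$ and $\mu_{\max}\le\Lambda\mu_{\min}$. Then each of the four problems in Eqn. (1) can be solved exactly in time $n^{O(k^3\Lambda^2)}W^{O(k)}$.*

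When the masses are weighted degrees, the second condition follows from the first, with $4\Lambda$ in place of $\Lambda$.

*Proof.* Let $x$ be a stable optimum, and put $h=20k^3\Lambda^2$. We first show that every $s\times s$ square $X$ of pixels contains at most $hs$ boundary edges. If $s<k$, this holds because $X$ has at most $2s^2$ edges.

If $s\ge k$, then $X$ contains $k$ disjoint squares of side $\lfloor s/k\rfloor\ge s/(2k)$. Each has ratio at most $8k\,a_{\max}/(s\mu_{\min})$. Lemma 2 gives $\Phi\le16k^2a_{\max}/(s\mu_{\min})$. Lemma 1 then gives

$$in_\chi(X)\le k\,(4s\,a_{\max}+16k^2\Lambda s\,a_{\max})\le hs\,a_{\min},$$

which proves the claim.

Now take any rectangle of pixels, say with height $s$ and width at least $s$. Its first $s$ columns form a square, so one of them has at most $h$ label changes. If the height exceeds the width, the same holds for a row.

Apply steps 3 and 4 of Algorithm 2 with the following lists.

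- The regions are the $O(n^2)$ rectangles, processed in order of size.
- A split is a row or a column of the rectangle, labeled with at most $h$ changes.
- The allowed words have at most $h$ changes on each side of the rectangle.

Each side of a child either lies along the removed line or is part of a side of the parent. So if the word of $x$ is allowed on a rectangle, the line found above keeps it allowed on the children. By induction, the signature of $x$ reaches the whole grid. There are $n^{O(h)}$ combinations of rectangle, word, split and labeling, and each costs $W^{O(k)}$. □

## 6. Conclusion

Tree fitting can be made lossless on planar graphs if the trees are used as separators and their edge lengths are learned. For fixed $k$ and polynomial weights, this gives exact $k$-way normalized cuts and Cheeger constants in time $n^{O(\log n)}$, and in polynomial time on grids with bounded weight ratios. The exponents are large, so these are complexity results and not practical segmentation methods. We have not proved a polynomial bound for all planar graphs, and we leave that question open for $k\ge3$.

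## Appendix

*Proof of Lemma 3.* Take a $p$-shortest path of length greater than $\Delta$. For $j=0,\dots,k-1$, let $s_j$ be its first node at distance at least $j(2r+1)$ from the start. Edge lengths are at most $1$, so this distance is less than $j(2r+1)+1$. The nodes $s_j$ are therefore at pairwise distance greater than $2r$, and the balls $B(s_j,r)$ are disjoint. Since $k\ge2$, none of these balls is all of $V$.

Fix one center $s$, and write $B(\rho)=B(s,\rho)$. We show that some $\rho\in[0,r]$ satisfies

$$in_p(B(\rho))\ge C\cdot cut(B(\rho))+1.$$

This suffices, because there are at most $n$ distinct balls around each center and we can test them all.

Suppose that no such $\rho$ exists. The graph is connected and its weights are positive integers, so $cut(B(\rho))\ge1$ on $[0,r]$. Hence

$$in_p(B(\rho))\le(C+1)\,cut(B(\rho))\qquad(0\le\rho\le r). \tag{5}$$

Define $J(\rho)=\int_0^\rho cut(B(\sigma))\,d\sigma$, so that $J(1)\ge1$. An edge $e$ leaves $B(\sigma)$ for an interval of values of $\sigma$ of length at most $p(e)\le1$. If it contributes to $J(\rho)$, both of its ends lie in $B(\rho+1)$. Thus

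$$J(\rho)\le in_p(B(\rho+1))\le W. \tag{6}$$

For $\rho+1\le\sigma\le r$, Eqns. (5) and (6) give $cut(B(\sigma))\ge J(\rho)/(C+1)$. Integrating over $[\rho+1,\rho+C+2]$ yields

$$J(\rho+C+2)\ge2J(\rho)\qquad\text{whenever }\rho+C+2\le r.$$

Starting from $\rho=1$, we can apply this $\lfloor\log_2W\rfloor+1$ times. The result is $J(r)>W$, which contradicts Eqn. (6). □
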